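# Backbone of the vertex cover problem: Absence of self-averaging and the law at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backbone of the random graph $G(N,c/N)$, formed by the vertices that are covered in all minimum vertex covers or in none. We prove that its relative size is self-averaging if and only if $c\le e$. For every $c>e$ its variance stays bounded away from zero, and deleting one random vertex freezes a positive fraction of the graph with probability bounded away from zero. For $c$ outside a countable set, and along a set of sizes $N$ of density one, the mean and variance of the uncovered backbone are given exactly by the minimum cover size $x_c(c)$ and its derivative. When $N\to\infty$ and then $c\to\infty$, the minimum covers form exactly $k$ clusters with probability asymptotic to $1/(k\ln c)$ for each fixed $k$. In the same limit the unfrozen fraction is $c^{-U}$, with $U$ asymptotically uniform on $[0,1]$.

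## I. Introduction

Mean-field theories of disordered systems assign a single number to each macroscopic observable. This is justified when the observable is self-averaging, meaning that its sample-to-sample variance vanishes for large systems. The ground-state energy density has this property. The order parameter of the Sherrington–Kirkpatrick model does not, as Pastur and Shcherbina proved by showing that self-averaging would force the replica-symmetric solution [1]. In combinatorial optimisation a much studied observable is the backbone, the set of variables that take the same value in all optimal solutions.

Here we examine the backbone of the vertex cover problem. Let $G$ have $N$ vertices, each pair being joined independently with probability $p=c/N$. The complement of a minimum vertex cover is a maximum independent set. We call such a set a *ground state* and denote its size by $\alpha(G)$. Let $b_+$ be the fraction of vertices lying in every ground state (the uncovered backbone), and $b_-$ the fraction lying in none (the covered backbone). The fraction of frozen spins is $f=b_++b_-$.

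The ratio $\alpha(G)/N$ converges in probability to a constant $a=a(c)=1-x_c(c)$ [2]. With $We^W=c$, the replica-symmetric solution of Weigt and Hartmann [3] is

$$a_{\rm RS}=\frac{2W+W^2}{2c},\qquad b_+=\frac Wc,\qquad b_-=1-\frac{W+W^2}{c}.\tag{1}$$

Leaf removal shows that $a=a_{\rm RS}$ for $c\le e$ [4]. For $c>e$, Zhou [5] studied the cavity equations with a reweighting parameter $y$. His solution at $y=\infty$, whose energy also appears in [3], gives

$$a_\infty=\frac{\ln^2c+2\ln c+3}{4c}.\tag{2}$$

For large $c$, Dani and Moore [7] sharpened the asymptotic formula of Frieze [6]. With $L=\ln(1/a)$, their bounds read

$$L+1-O(\sqrt a)\le ca/2\le L+1.\tag{3}$$

In particular $L\sim\ln c$ and $a\sim2\ln c/c$.

Much less is known about the backbone for $c>e$. The frozen fraction computed in [5] lies far below the enumeration data of [3]. It also depends strongly on $y$ and on the numerical cutoff used to declare a spin frozen. A later theory of long-range frustration [8] gives another curve, and clusters of ground states were examined numerically in [9]. For discrete energy landscapes in general, it has been argued that several valleys can share the lowest level [10].

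Among exact results, the mean backbone is known for random trees [11]. The independence ratio is known for random regular graphs of degree at least 20 [12], and large independent sets have forbidden overlaps at large $c$ [13]. For $p=N^{-1+\gamma}$ with $0<\gamma<1/3$, Chen and Guo [14] proved that the ground states form at most polynomially many clusters, each with a large common part. To our knowledge, the fluctuations of the backbone at finite $c$ have not been determined.

The difficulty met in [5] suggests a question: is there a single number for the frozen fraction to converge to? We prove that for $c>e$ there is not. Section II collects deterministic facts and Section III the cavity tools. Section IV derives the failure of self-averaging from the gap between Eqs. (1) and (2). Section V gives the mean and variance of $b_+$ for all but countably many $c$ and for most $N$. Section VI finds the asymptotic law of the backbone and of the number of clusters as $c\to\infty$. Section VII discusses what remains open.

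## II. Ground states and frozen spins

For a graph $H$, let $B(H)$ be the intersection of its ground states. A vertex set $S$ is *avoidable* if some ground state misses it, that is, if $\alpha(H-S)=\alpha(H)$. We use four elementary facts.

**(a)** We have $\alpha(H-v)=\alpha(H)-\mathbf 1\{v\in B(H)\}$. Adding an edge $uv$ gives
$$\alpha(H+uv)=\max\{\alpha(H-u),\alpha(H-v)\}=\alpha(H)-\mathbf 1\{u,v\in B(H)\}.$$

**(b)** A vertex $v$ lies in $B(H)$ exactly when its set of neighbours is avoidable in $H-v$. In that case the ground states of $H$ are the sets $I\cup\{v\}$, where $I$ is a ground state of $H-v$ missing these neighbours.

**(c)** If $u\notin B(H)$, the ground states of $H-u$ are those of $H$ that miss $u$, so $B(H-u)\supseteq B(H)$. If $u\in B(H)$, removing $u$ from a ground state of $H$ gives one of $H-u$, so $B(H-u)\subseteq B(H)$.

**(d)** (Hajnal [15].) When a ground state $I$ is added to a nonempty family of ground states, the union grows by at least as much as the intersection shrinks. Indeed, let $X$ and $Y$ be the old intersection and union. The set $X\cup(I\cap Y)$ is independent, so its size is at most $|I|$, and hence $|X\setminus I|\le|I\setminus Y|$. In particular, the sizes of the union and the intersection always add up to at least $2\alpha(H)$.

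Call an edge $uv$ of $H$ a *dimer* if $\alpha(H-uv)=\alpha(H)+1$ and every ground state of $H$ contains $u$ or $v$.

**Lemma 1.** *The number of dimers is at most $\alpha(H)-|B(H)|$. With $H'=H-uv$, the edge $uv$ is a dimer if and only if $u,v\in B(H')$ and $v\in B(H'-u)$.*

*Proof.* Let $uv$ be a dimer, and let $I$ be a ground state of $H'$. Then $I$ contains $u$ and $v$, and both $I\setminus\{u\}$ and $I\setminus\{v\}$ are ground states of $H$. So $u,v\notin B(H)$. The set $I\setminus\{u\}$ misses both ends of every other edge at $u$, so no such edge is a dimer. The same holds at $v$. Thus the dimers form a matching disjoint from $B(H)$, and every ground state meets each of them. This proves the bound.

By (a), the first condition in the definition says that $u,v\in B(H')$. It gives $\alpha(H'-u)=\alpha(H)$. The second condition then reads $\alpha(H'-u-v)<\alpha(H'-u)$, that is, $v\in B(H'-u)$. ∎

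## III. The zero-temperature cavity tools

From now on $o(1)$ refers to $N\to\infty$ at fixed $c$. The letters $u,v,v_1,v_2,\dots$ denote independent uniform vertices. Fractions are normalised by $N$, also in graphs with $N+O(1)$ vertices.

The first tool is a finite-connectivity form of stochastic stability [16].

**Lemma 2.** *Let $G'$ be obtained from $G$ by a fixed finite sequence of the following operations: deleting a random vertex, joining two random vertices, or adding a new vertex joined to $j$ random vertices. Then $G'$ can be coupled with a copy of $G$ so that, with probability $1-o(1)$, the two are isomorphic up to a bounded number of isolated vertices.*

*Proof.* Regard graphs as unlabelled, and let $n=N+O(1)$. Repeated vertices or edges among the random choices have probability $o(1)$.

Deleting a vertex from $G(n,p)$ gives $G(n-1,p)$. Adding a vertex of degree $j$ gives a law with density $n_j/\mathbb En_j$ relative to $G(n+1,p)$, where $n_j$ counts vertices of degree $j$. Adding a new edge gives a law with density
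$$\frac{(1-p)\,m}{p\left(\binom n2-m+1\right)}$$
relative to $G(n,p)$, where $m$ counts edges.

Both densities tend to 1 in probability, so the total variation distances tend to 0. The case $j=0$ shows that $G(n+1,p)$ is close to $G(n,p)$ with an isolated vertex added. Now iterate. ∎

Consequently, a bounded observable that changes by $o(1)$ when an isolated vertex is added has the same mean on $G'$ and $G$, up to $o(1)$. By dominated convergence this extends to Poisson degrees and Poisson numbers of operations. The lemma compares laws only: the backbone of a given sample may change greatly.

The second tool is the interpolation bound of [17, 2], in the form with a general reservoir introduced in [18]. We include its short proof. For a vertex-weighted graph, $\alpha$ denotes the largest weight of an independent set. A vertex with a loop cannot be used.

**Lemma 3.** *Let $R$ be a finite graph with vertex weights in $[0,1]$, and let $s>0$. Define three random graphs:*

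- *$R^{\rm v}$ is $R$ with $k$ new vertices of weight 1, each joined to ${\rm Poisson}(s)$ random vertices of $R$;*
- *$R^{\rm e}$ is $R$ with ${\rm Poisson}(sk/2)$ new random edges;*
- *$\Gamma_k$ has $k$ vertices of weight 1 and ${\rm Poisson}(sk/2)$ random edges.*

*Then*
$$\mathbb E\alpha(\Gamma_k)\le\mathbb E\alpha(R^{\rm v})-\mathbb E\alpha(R^{\rm e}).\tag{4}$$

*Proof.* For $t\in[0,1]$, add independent Poisson numbers of random edges: mean $tsk/2$ among the new vertices, mean $tsk/2$ inside $R$, and mean $(1-t)sk$ between the two parts. Call the result $H_t$, and define the cavity fields $h_v=\alpha(H_t)-\alpha(H_t-v)\ge0$.

A further edge $uv$ lowers $\alpha$ by $\min(h_u,h_v)$. Let $F_1(x)$ and $F_2(x)$ be the proportions of vertices with $h_v>x$ in the two parts. Then
$$\frac d{dt}\mathbb E\alpha(H_t)=-\frac{sk}2\,\mathbb E\int_0^\infty[F_1(x)-F_2(x)]^2dx\le0 .$$
Comparing $t=0$ with $t=1$ gives Eq. (4). ∎

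One edge changes $\alpha$ by at most 1, and $\Gamma_k$ can be coupled with $G(k,s/k)$ up to $o(k)$ edges in expectation. Hence $\mathbb E\alpha(\Gamma_k)/k\to a(s)$.

## IV. The $y\to\infty$ solution and the failure of self-averaging

For $c>e$ put
$$\delta(c)=\frac{2(a_{\rm RS}-a_\infty)}{c(c+1)}.$$
This is positive. Indeed, $c(a_{\rm RS}-a_\infty)$ vanishes at $c=e$, and its derivative with respect to $\ln c$ is $(W-1-\ln W)/2>0$.

**Theorem 1.**

*(i) If $0<c\le e$, then $b_+$ and $b_-$ converge in probability to the values in Eq. (1).*

*(ii) If $c>e$, then for each of $g=b_+,\ b_-,\ f$,*
$$\liminf_{N\to\infty}\ \inf_{x\in\mathbb R}\ \mathbb E|g-x|\ge\delta(c).$$
*In particular $\liminf\operatorname{Var}g\ge\delta(c)^2$.*

*(iii) Let $c>e$ and $0<\theta<\delta(c)$. Delete the vertices of $G$ in uniformly random order. Let $T$ be the first step at which $|B|$ grows by at least $\theta N$, with $T=\infty$ if there is none. Then $\liminf\mathbb P(T=1)\ge\delta(c)-\theta$, and $T$ is bounded in probability.*

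The proof of (ii) and (iii) compares two bounds on $a$. The solution at $y=\infty$ gives an upper bound, and a backbone that was stable under deletions would give the larger lower bound $a_{\rm RS}$.

**The upper bound.** Let $X$ equal $1$ with probability $1/c$, equal $1/2$ with probability $(\ln c-1)/c$, and vanish otherwise. In Lemma 3 take $s=c$, and let $R$ consist of $n$ isolated vertices whose empirical weight distribution tends to that of $X$. Letting $n\to\infty$ and then $k\to\infty$ gives

$$a\le\mathbb E\Big(1-\sum_{i\le{\rm Poisson}(c)}X_i\Big)^++\frac c2\,\mathbb E\min(X_1,X_2)=\frac{1+\ln c}{2c}+\frac{1+\ln^2c}{4c}=a_\infty,\tag{5}$$

where the $X_i$ are independent copies of $X$.

**The lower bound.** Define
$$J(H)=\frac1N\mathbb E_u|B(H-u)\setminus B(H)|,\qquad J'(H)=\frac1N\mathbb E_u|B(H)\setminus B(H-u)|.$$
By (c), $J(G)$ is the fraction of pairs of vertices that are avoidable separately but not together. It is a version of the long-range frustration of [8], taken over all ground states.

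To treat (ii) and (iii) together, we allow a weight on the samples. Call a graph invariant $w=w_N$ with values in $[0,1]$ *steady* if it changes by $o(1)$, uniformly, when an isolated vertex is added, and if
$$\mathbb E|w(G)-w(G-u)|\to0 .$$
Observables written without an argument are evaluated at $G$.

**Lemma 4.** *For $c>e$ and every steady $w$, we have $\mathbb E[wJ]\ge\delta(c)\,\mathbb Ew-o(1)$. The same holds along any subsequence on which $w$ is steady.*

*Proof.* We have $J-J'=\mathbb E_u[b_+(G-u)]-b_+(G)$. By steadiness and Lemma 2, $\mathbb E[w(G)b_+(G-u)]=\mathbb E[wb_+]+o(1)$. Therefore
$$\mathbb E[wJ']=\mathbb E[wJ]+o(1).\tag{6}$$

Next let $S=\{v_1,\dots,v_k\}$ with $k\sim{\rm Poisson}(c)$. By (b), steadiness and Lemma 2,
$$\mathbb E[wb_+]=\mathbb E[w;\ S\text{ is avoidable in }G]+o(1).\tag{7}$$
Given $G$, the set $S$ misses $B(G)$ with probability $e^{-cb_+}$.

Suppose that $S$ misses $B(G)$ but is not avoidable. Write $G_i=G-v_1-\dots-v_i$. Since $\alpha(G_k)<\alpha(G)$, some $v_j$ lies in $B(G_{j-1})$. As $v_j\notin B(G_0)$, there is $1\le i<j$ with $v_j\in B(G_i)\setminus B(G_{i-1})$.

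For fixed $i<j$, this last event has weighted probability $\mathbb E[wJ]+o(1)$: replace $w(G)$ by $w(G_{i-1})$ and apply Lemma 2. Since $\mathbb E\binom k2=c^2/2$,
$$\mathbb E[wb_+]\ge\mathbb E[we^{-cb_+}]-\frac{c^2}2\mathbb E[wJ]-o(1).\tag{8}$$

Now let $DN$ be the number of dimers of $G$. Summing over possible edges and using Lemma 1,
$$\mathbb E[wD]=\frac c2\,\mathbb E\big[w(G+uv);\ u,v\in B(G),\ v\in B(G-u)\big]+o(1).$$
Given $u\ne v$, the pair $(G+uv,u)$ has the law of $(G,u)$ biased by the degree of $u$. Steadiness and the Cauchy–Schwarz inequality then give $\mathbb E|w(G+uv)-w(G-u)|\to0$. So we may replace $w(G+uv)$ by $w(G)$, and
$$\mathbb E[wD]\ge\frac c2\,\mathbb E[w(b_+^2-J')]-o(1).\tag{9}$$

Lemma 1 also gives $\alpha(G)/N\ge b_++D$. Combining this with Eqs. (6), (8) and (9),
$$a\,\mathbb Ew\ge\mathbb E\Big[w\Big(e^{-cb_+}+\frac c2b_+^2\Big)\Big]-\frac{c(c+1)}2\mathbb E[wJ]-o(1).$$
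The convex function $e^{-cx}+cx^2/2$ has minimum $a_{\rm RS}$, attained at $x=W/c$. Equation (5) completes the proof. ∎

*Proof of Theorem 1(ii).* Take $w=1$, so that $\mathbb EJ\ge\delta(c)-o(1)$. By (c), only vertices $u\notin B(G)$ contribute to $J$. Deleting such a vertex raises $b_+$ by $|B(G-u)\setminus B(G)|/N$. By (d), it raises $b_-$ by at least the same amount minus $1/N$. For each choice of $g$ we therefore have
$$\mathbb E\,[g(G-u)-g(G)]^+\ge\delta(c)-o(1).$$
By Lemma 2, the difference $g(G-u)-g(G)$ has mean $o(1)$. Its mean absolute value is thus at least $2\delta(c)-o(1)$. By the triangle inequality and Lemma 2, it is also at most $2\mathbb E|g-x|+o(1)$, uniformly in $x\in[0,1]$. ∎

*Proof of Theorem 1(iii).* The first claim follows from $\mathbb EJ\le\theta+\mathbb P(T=1)$.

Let $w_t(H)$ be the probability that $T>t$ when the process starts from $H$. An isolated vertex changes $w_t$ by $O(t/N)$. Suppose that $T$ is not bounded in probability. Then along a subsequence $\mathbb Ew_t\to\pi_t$ for every $t$, where $\pi_t$ decreases to some $\pi>0$.

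Let $\mathcal A$ be the event that deleting $u$ enlarges $B(G)$ by at least $\theta N$. We have $w_{t+1}\le w_t$ and
$$w_{t+1}(G)=\mathbb E_u[w_t(G-u);\mathcal A^c].$$
With Lemma 2, this gives
$$\mathbb E[w_t(G-u);\mathcal A]=\pi_t-\pi_{t+1}+o(1).$$
It also gives $\mathbb E[w_t(G)w_t(G-u)]\ge\mathbb E[w_tw_{t+1}]$, and hence
$$\mathbb E\big[(w_t(G)-w_t(G-u))^2\big]\le2(\pi_t-\pi_{t+1})+o(1).$$

Let $t=t(N)\to\infty$ slowly enough. Then $w=w_{t(N)}$ is steady, $\mathbb Ew\to\pi$, and $\mathbb E[w;\mathcal A]\to0$. It follows that $\mathbb E[wJ]\le\theta\pi+o(1)$, contradicting Lemma 4. ∎

*Proof of Theorem 1(i).* This is the leaf-removal argument of [4]. Colour a rooted tree in rounds. A vertex becomes white once all its children are black, and black once one child is white. On the Poisson$(c)$ branching tree, the probabilities that the root is black or white increase to a solution of
$$p_1=1-e^{-cp_2},\qquad p_2=e^{-c(1-p_1)}.$$
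The map $x\mapsto\exp(-ce^{-cx})$ has derivative at most $c/e\le1$, with equality at no more than one point. So the solution is unique, and $p_2=1-p_1=W/c$.

Suppose that $v$ is white after $t$ rounds and that its $(t+1)$-neighbourhood in $G$ is a tree. Starting from $v$, keep all children of each white vertex, and for each black vertex keep one child that caused its colour. Let $P$ and $Q$ be the white and black vertices kept.

All neighbours of $P$ in $G$ lie in $Q$, and the vertices of $Q$ subdivide the edges of a tree on $P$. Every nonempty $Q'\subseteq Q$ therefore has more than $|Q'|$ neighbours in $P$. If an independent set $I$ does not contain $P$, then $(I\setminus Q)\cup P$ is a larger independent set. Hence $v\in B(G)$.

A black root has a neighbour in $B(G-v)$, so it is not in $B(G)$. If the root has two white children, join their two subtrees through the root and put the root in $Q$. The same argument shows that it lies in no ground state.

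Frequencies of finite neighbourhoods converge in probability. Letting $t\to\infty$, we obtain $b_+\to W/c$ and
$$b_-\ge1-(1+W)e^{-W}-o(1)=1-(W+W^2)/c-o(1)$$
in probability. Finally, (d) gives $b_-\le1+b_+-2\alpha(G)/N$. Since $a=a_{\rm RS}$, this is the matching upper bound. ∎

## V. Sum rules at finite $c$

Although $b_+$ is random, its first two moments are fixed by the threshold curve.

**Theorem 2.** *The function $x_c(c)$ is differentiable outside a countable set. At every point of differentiability there is a set of integers $N$ of natural density one along which*
$$\mathbb Eb_+\to1-x_c(c)-c\,x_c'(c),\qquad\mathbb Eb_+^2\to2x_c'(c).\tag{10}$$

An integrated form of the first relation is used heuristically in [8], for the frozen fraction of a single state. The two relations together give the limiting variance $2x_c'-(1-x_c-cx_c')^2$.

*Proof.* Write $\mu_N=\mathbb Eb_+$, $r_N=\mathbb Eb_+^2$ and $P_N=\mu_N+cr_N/2$. Let $q_N(s)$ be the probability that a set $S$ of ${\rm Poisson}(s)$ random vertices is avoidable in $G$.

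Apply Lemma 3 with $R=G$ and unit weights. By (a), (b) and Lemma 2, each new vertex raises $\mathbb E\alpha$ by $q_N(s)+o(1)$, and each new edge lowers it by $r_N+o(1)$. Letting $k\to\infty$ after $N\to\infty$ gives
$$a(s)\le q_N(s)+sr_N/2+o(1).$$

By Eq. (7), $q_N(c)=\mu_N+o(1)$. Differentiating the Poisson weights shows that $|q_N''|\le1$ and
$$-q_N'(s)=\mathbb P(S\text{ is avoidable but }S\cup\{u\}\text{ is not}).$$
Attach a new vertex to $S$. By (b), this event says that the new vertex and $u$ both lie in the uncovered backbone of the enlarged graph. Hence $q_N'(c)=-r_N+o(1)$. Taylor's formula now gives, for each fixed $s>0$,
$$a(s)\le P_N-\frac{r_N}2(s-c)+\frac{(s-c)^2}2+o(1).\tag{11}$$
In particular $\liminf P_N\ge a(c)$.

Next we telescope as in [18]. To pass from $G(N,c/N)$ to $G(N-1,c/(N-1))$, delete a vertex and add a Poisson number of random edges with mean $c/2+o(1)$. By (a) and Lemma 2, this lowers $\mathbb E\alpha$ by $P_N+o(1)$. The Cesàro means of $P_N$ therefore tend to $a(c)$. Together with the lower bound, this shows that the Cesàro means of $|P_N-a(c)|$ tend to zero. So $P_N\to a(c)$ along a set of density one.

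Let $r$ be any limit point of $r_N$ along that set. By Eq. (11),
$$a(s)\le a(c)-\frac r2(s-c)+\frac{(s-c)^2}2\qquad\text{for all }s>0.$$
Thus $a(s)-s^2/2$ has a supporting line from above at every point. It is concave, and so differentiable outside a countable set. At a point of differentiability $r=-2a'(c)$ is forced. Then $\mu_N\to a(c)+ca'(c)$ along the same set. ∎

## VI. The $c\to\infty$ limit

Link two ground states if they share more than half of their vertices. The connected classes are the *clusters*, and $K$ denotes their number. Put $\mathcal H_M=\sum_{i=1}^M1/i$.

**Theorem 3.** *For every $\varepsilon>0$ there is $c_0$ such that the following hold for each fixed $c\ge c_0$.*

*(i) For all large $N$ and all integers $1\le M\le c$,*
$$(1-\varepsilon)\frac{\mathcal H_M}{\ln c}\le\mathbb P(K\le M)\le(1+\varepsilon)\frac{\mathcal H_M}{\ln c}.$$

*(ii) With probability $1-o(1)$:*

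- *if $K=1$, then $b_+\ge(1-\varepsilon)a$ and $1-f\le\varepsilon a$;*
- *if $K\ge2$, then $b_+\le\varepsilon a/\ln c$;*
- *if $2\le K\le c/\ln^5c$, then $|1-f-Ka|\le\varepsilon Ka$.*

Letting $N\to\infty$ and then $c\to\infty$, we get $\mathbb P(K=k)\sim1/(k\ln c)$ for each fixed $k$. Both $\ln K/\ln c$ and $-\ln(1-f)/\ln c$ become uniform on $[0,1]$.

The uncovered backbone is nearly a whole ground state with probability about $1/\ln c$, and is negligible otherwise. Hence $\mathbb Eb_+\sim2/c$, smaller than the value in Eq. (1) by a factor $\tfrac12\ln c$, and $\operatorname{Var}b_+\sim(\mathbb Eb_+)^2\ln c$.

For the proof, put
$$\eta=L\sqrt a,\qquad M_0=\lfloor1/(aL^3)\rfloor .$$
Then $\mathcal H_{M_0}\sim L$, and $c/\ln^5c\le M_0\le c$ for large $c$. We write $o_c(1)$ for a quantity that vanishes when $N\to\infty$ and then $c\to\infty$, uniformly in $M$.

We first describe the clusters by counting. Part 1 below is an overlap gap of the kind found in [13]. Analogues of part 1 and of the intersection bound in part 2 are proved in [14] for polynomially growing degree.

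**Lemma 5.** *Fix $\varepsilon>0$, let $c$ be large, and write $\ell=\alpha(G)$. With probability $1-o(1)$:*

1. *two ground states share at least $(1-\eta)\ell$ vertices if they are in the same cluster, and at most $\eta\ell$ otherwise;*
2. *each cluster has intersection of size at least $(1-\eta)\ell$ and union of size at most $(1+2\eta)\ell$;*
3. *the union of all ground states has size at least $(1-\varepsilon)\min(K,M_0)\,aN$.*

*Proof.* We may assume $\ell=(a+o(1))N$. The expectations below will be exponentially small in $N$, so they can be summed over all choices of sizes.

Count triples $(I,A,A')$ such that $I$ is an independent set of size $\ell$, $A\subseteq I$, $A'\cap I=\emptyset$, $|A|=|A'|=d\ell$, and no edge joins $A'$ to $I\setminus A$. Their expected number is at most
$$\binom N\ell\binom\ell{d\ell}\binom N{d\ell}(1-p)^{\binom\ell2+d(1-d)\ell^2}.$$
Let $z=\min(d,1-d)$. By Eq. (3) and $d\ln(1/d)\le z\ln(e/z)$, the logarithm of this number divided by $\ell$ is at most
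$$2z\ln(e/z)-(L+1)\,d(1-2d)+O(\sqrt a).\tag{12}$$
Since $2\ln(1/\eta)=L-2\ln L$, this is at most $-\eta\ln L+O(\sqrt a)<0$ for $\eta\le d\le2\eta$. With high probability there are no triples in this range.

If $A'$ must also be independent, $d(1-2d)$ is replaced by $z(1-z)$. The bound becomes
$$z\,[2\ln(e/z)-(L+1)(1-z)]+O(\sqrt a).$$
The bracket is convex in $z$ and is at most $-\ln L$ at both $z=\eta$ and $z=1/2$. So with high probability there are no such triples with $\eta\le d\le1-\eta$.

Two ground states $I,I'$ give a triple of the second kind, with $A=I\setminus I'$ and $A'=I'\setminus I$. Thus $|I\setminus I'|$ is below $\eta\ell$ or above $(1-\eta)\ell$. The first alternative is transitive because $2\eta<1-\eta$. This proves part 1.

For part 2, fix $I$ in a cluster and add the other members one at a time. Each step removes at most $\eta\ell$ vertices from the intersection. If more than $\eta\ell$ are removed in all, then at some stage the removed set $A$ has size between $\eta\ell$ and $2\eta\ell$. By (d), the union at that stage has at least $|A|$ vertices outside $I$. None of them is adjacent to $I\setminus A$, so we obtain a triple excluded by Eq. (12).

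Similarly, suppose that the union of the cluster has $\lceil\eta\ell\rceil$ vertices outside $I$. Take these as $A'$, and take $A\subseteq I$ of the same size containing all vertices of $I$ outside the intersection. This triple is also excluded.

For part 3, let $2\le j\le M_0$ and $\sigma=(1-\varepsilon)ja\le L^{-3}$. Count $j$-tuples of independent $\ell$-sets that have pairwise overlaps at most $\eta\ell$ and lie in a common set of $\lfloor\sigma N\rfloor$ vertices. Since $j\eta^2\le1/L$, such a tuple forbids at least $(1-1/L)j\ell^2/2$ edges. The logarithm of the expected number, divided by $j\ell$, is at most
$$(1-\varepsilon)\ln\frac e\sigma+\ln\frac{e\sigma}a-\Big(1-\frac1L\Big)\frac{ca}2+o(1)=-\varepsilon\ln\frac1\sigma+O(1)<0 .$$
Apply this to representatives of $\min(K,M_0)$ clusters. The case $K=1$ is trivial. ∎

*Proof of Theorem 3(ii).* The number $(1-f)N$ is the size of the union of all ground states minus the size of their intersection. The claims follow from Lemma 5, applied with $\varepsilon/2$, because $\eta\ln c\to0$. ∎

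For part (i) we add one random edge. It either destroys some of the clusters, or destroys all of them and exposes many new ones at the next energy level. By Lemma 2 these two effects must balance.

*Proof of Theorem 3(i).* Write $r=\mathbb Eb_+^2$. By Lemma 5,
$$\mathbb Eb_+\le\eta a+\frac r{(1-\eta)a}+o(1).$$
Equation (11) at $s=c$ holds along the full sequence of $N$, and gives $a\le\mathbb Eb_++cr/2+o(1)$. With Eq. (3), these imply
$$r\ge(1-o_c(1))\,a^2/L.\tag{13}$$

Let $G'=G+uv$, and let $K'$ be its number of clusters. Lemma 5 holds for $G'$ by Lemma 2, and for $G-v$ by the same counting. We discard the exceptional events, which have probability $o(1)$, and suppress factors $1+o(1)$.

Let $B_1,\dots,B_K$ be the intersections of the clusters of $G$. Let $Z$ be the number of $i$ with $u,v\in B_i$. Then
$$(1-\eta)^2a^2K\le\mathbb E[Z\mid G]\le a^2K,\qquad\mathbb E[Z(Z-1)\mid G]\le\eta^2a^2K(K-1).\tag{14}$$
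If $Z<K$, the ground states of $G'$ are those of $G$ that do not contain both $u$ and $v$, so $K'=K-Z$. The event $Z=K$ means $u,v\in B(G)$ and has probability $r$.

Fix $1\le M\le M_0$, and put $\varphi(k)=\mathcal H_{\min(k,M)}$, with $\varphi(0)=0$. Lemma 2 gives $\mathbb E\varphi(K')=\mathbb E\varphi(K)+o(1)$. This is the balance equation
$$\mathbb E[\varphi(K)-\varphi(K-Z)]=\mathbb E[\varphi(K');Z=K]+o(1).\tag{15}$$

*The right side.* When $Z=K$, every ground state of $G-v$ is a ground state of $G'$. Hence $K'\ge K(G-v)$. By (b), the neighbours of $v$ must also miss the intersection of some cluster of $G-v$.

These neighbours are independent of $G-v$, and they miss a given intersection with probability at most $e^{-(1-\eta)ca}\le a^2$. Given $G$ and $v$, the vertex $u$ lies in $B(G)$ with probability at most $a$. Therefore
$$\mathbb P(Z=K,\ K'<M)\le Ma^3+o(1)\le a^2/L^3+o(1).$$
By Eq. (13), the right side of Eq. (15) is $(1+o_c(1))\,r\mathcal H_M$.

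*The left side.* Let $\Delta=\mathbb E[\varphi(K)-\varphi(K-Z)\mid G]\ge0$. For $K\le M$,
$$\varphi(K)-\varphi(K-Z)=\frac ZK+\sum_{i=0}^{Z-1}\frac i{K(K-i)}.$$
The last sum vanishes for $Z\le1$. For $Z\ge2$, its ratio to $\binom Z2$ is a weighted average of the increasing numbers $1/(K(K-i))$, so the ratio is largest at $Z=K$. The sum is therefore at most $\mathcal H_KZ(Z-1)/(K(K-1))$. Equation (14) gives
$$(1-\eta)^2a^2\le\Delta\le(1+\eta^2\mathcal H_M)\,a^2\qquad(K\le M).$$
The upper bound also holds for $K>M$, as one sees by counting survivors among the first $M$ clusters only.

When $K\ge(1+1/L)M$, the value of $\varphi$ changes only if $Z\ge K-M+1$. By Markov's inequality and Eq. (14),
$$\Delta\le\mathcal H_M\,\eta^2a^2\frac{K(K-1)}{(K-M+1)(K-M)}\le\mathcal H_M\,\eta^2a^2(L+1)^2=o_c(1)\,r\mathcal H_M .$$

*Conclusion.* Inserting these estimates into Eq. (15), we obtain
$$(1-o_c(1))\,\mathbb P(K\le M)\le\frac{r\mathcal H_M}{a^2}\le(1+o_c(1))\,\mathbb P\big(K<(1+1/L)M\big).\tag{16}$$
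At $M=M_0$, the second inequality gives $r\le(1+o_c(1))a^2/L$. With Eq. (13), this shows $r/a^2=(1+o_c(1))/\ln c$.

For $M\le M_0$, the first inequality of Eq. (16) is now the required upper bound. For the lower bound, apply the second inequality to $M'=\lfloor(M+1)/(1+1/L)\rfloor$. Here $K<(1+1/L)M'$ implies $K\le M$, and $M'=(1-O(1/L))M$.

Finally, for $M_0\le M\le c$, both $\mathbb P(K\le M)$ and $\mathcal H_M/\ln c$ are $1+o_c(1)$. ∎

## VII. Discussion

We have shown that $c=e$ is exactly the point beyond which the backbone depends on the sample. A curve of frozen fraction against $c$, whether from enumeration or from the cavity method, can then describe at most an average. The solution at $y=\infty$ was set aside in [5] because its complexity is negative, yet its energy is enough to prove this.

The constant $\delta(c)$ is far from optimal. As an illustration only, inserting the estimates of $x_c$ at $c=5,6,7$ from [5] into Eq. (10) gives, at $c=6$, a mean of about $0.22$ for $b_+$ and a standard deviation of about $0.1$.

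Theorem 3 also suggests a direct meaning for the optimal reweighting parameter $y^*$. In a random energy model with discrete levels [10], let the expected number of states grow by a large factor $e^{2y^*}$ from one level to the next. Averaging over the position of the levels gives $k$ ground states with probability close to $1/(2y^*k)$, for $k\ll e^{2y^*}$. This heuristic agrees with the theorem if $2y^*\sim\ln c$.

Two questions remain open. We have not proved that the backbone converges in law at fixed $c>e$, or that Eq. (10) holds along all $N$. We also do not know the lower edge of the distribution of $b_+$. We conjecture that it is the leaf-removal value $p_2$, the smallest root of $p_2=\exp(-ce^{-cp_2})$. In [5] this is the fraction of vertices whose cavity field equals 1 in every state.
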